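# Insensitizing a Coupled Stochastic Parabolic System from Its First Equation Can Fail for Every Intermediate Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boulite, Elgrou and Rhandi insensitize a sentinel that gives the weights $\beta$ and $1-\beta$ to the two components of a stochastic parabolic system. Besides two controls in the noise, they use one drift control, in the first equation, when $\beta=0$, and one in each equation when $0<\beta<1$. We show that their one-control theorem extends neither to small nor to generic $\beta$.

In the unit ball of $\mathbb R^N$, $N\ge10$, we construct a cascade system with polynomial coefficients, arbitrarily close to a cascade of heat equations, for which the drift control in the first equation suffices exactly when $\beta\in\{0,1\}$. A single smooth source, compactly supported in time, defeats this control for all $\beta\in(0,1)$, even if the control acts everywhere and both noise controls are available.

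For $N\ge4$ we construct a second system with a sharp threshold. For every $\beta\in(0,1)$, all sources that are square integrable against $\exp(M(\log t)^2/t)$ can be insensitized without the second drift control if and only if $M>1/2$. In particular, no weight $\exp(M/t)$ is sufficient.

Both systems are free of multiplicative noise and are observed on the whole ball, with or without gradient terms. The proofs rest on super-exponential resolvent growth for operators built from infinitesimal rotations.

## 1. Introduction and Main Results

Let $G$ be the open unit ball of $\mathbb R^N$, let $T>0$, and put $Q=(0,T)\times G$ and $\Sigma=(0,T)\times\partial G$. The control regions $G_0,G_1$ are nonempty open subsets of $G$. We fix a real Brownian motion $W$ with its augmented natural filtration $\{\mathcal F_t\}$. Sources and controls are real, adapted and square integrable. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of complex $L^2(G)$, the latter being linear in its first argument. Finally, $A=-\Delta$ with Dirichlet conditions.

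A *rotation field* is an operator $X=(\mathsf Sx)\cdot\nabla$, where $\mathsf S$ is a real or complex skew-symmetric matrix. We call an operator $L$ *rotational* if it has real coefficients and is a linear combination of rotation fields and of products of two such fields. Rotation fields are divergence free and closed under commutators, so
$$\Delta-L=\nabla\cdot(\sigma\nabla)+B\cdot\nabla. \tag{1.1}$$
Here $\sigma-I$ is a symmetric matrix of quadratic polynomials and $B\cdot\nabla$ is a real rotation field. We call $L$ *admissible* if $\sigma\ge\frac12I$ in $G$. Every sufficiently small real multiple of a rotational operator is admissible.

For admissible $L$, consider the system
$$\begin{cases}
dy=[\Delta y-Ly+\xi_1+u_1\chi_{G_0}]\,dt+u_3\,dW&\text{in }Q,\\
dz=[\Delta z+y+\xi_2+u_2\chi_{G_1}]\,dt+u_4\,dW&\text{in }Q,\\
y=z=0&\text{on }\Sigma,\\
(y,z)(0)=(\tau_1\widehat y_0,\tau_2\widehat z_0)&\text{in }G.
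\end{cases}\tag{1.2}$$
It has a unique weak solution, and both components lie in $L^2_{\mathcal F}(\Omega;C([0,T];L^2(G)))\cap L^2_{\mathcal F}(0,T;H^1_0(G))$. For $\beta\in[0,1]$ and $\delta\in\{0,1\}$, the sentinel is
$$\Phi^\beta=\frac\beta2\,\mathbb E\iint_Q\big(y^2+\delta|\nabla y|^2\big)\,dx\,dt+\frac{1-\beta}2\,\mathbb E\iint_Q\big(z^2+\delta|\nabla z|^2\big)\,dx\,dt.$$
The controls $(u_1,u_2,u_3,u_4)$ *insensitize* $\Phi^\beta$ if
$$\partial_{\tau_1}\Phi^\beta\big|_{\tau_1=\tau_2=0}=\partial_{\tau_2}\Phi^\beta\big|_{\tau_1=\tau_2=0}=0\tag{1.3}$$
for every $\mathcal F_0$-measurable pair $(\widehat y_0,\widehat z_0)$ of unit norm.

This is a special case of the problem of Boulite, Elgrou and Rhandi [8]. They allow bounded couplings $a_{ij}$ of order zero, $B_{ij}$ of order one, and $b_{ij}$ in the noise. They observe $z,\nabla z,y,\nabla y$ on open sets $\mathcal O_1,\dots,\mathcal O_4$, respectively. Their hypotheses are the following.

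- **(A1)** $G_0\cap\mathcal O_1\not\subseteq\mathcal O_2$.
- **(A2)** $G_0\cap G_1\cap\mathcal O_1\cap\mathcal O_3\not\subseteq\mathcal O_2\cup\mathcal O_4$.
- **(A3)** $a_{21}$ has one sign and is bounded away from zero on a nonempty open subset of $G_0\cap\mathcal O_1$.
- **(A4), (A5)** $b_{21}=0$ and $B_{21}=0$.

For sources that are square integrable against $e^{M/t}$, with $M$ large, they obtain insensitizing controls with $u_2=0$ when $\beta=0$, under (A1) and (A3)–(A5) [8, Theorem 1.1]. When $\beta\in(0,1)$, they assume (A2) and use all four controls [8, Theorem 1.2].

In (1.2) we have $a_{21}=1$ and $B_{11}=B$, and all other couplings vanish. Thus, if $G_0\cap G_1\ne\emptyset$ and $\delta=0$, all five hypotheses hold with $\mathcal O_1=\mathcal O_3=G$ and $\mathcal O_2=\mathcal O_4=\emptyset$. This is the configuration of [8, Remark 1.2]. The case $\delta=1$ is discussed in Remark 1.2 below. We ask whether $u_2$ can then be dropped for at least some $\beta\in(0,1)$.

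Given a weight $\rho=\rho(t)\ge1$, put
$$\|\xi\|_\rho^2=\mathbb E\iint_Q\rho\,(\xi_1^2+\xi_2^2)\,dx\,dt.$$
We say that *$u_j$ suffices with weight $\rho$* if there is a constant $C$ with the following property. Whenever $\|\xi\|_\rho<\infty$, some $u_j$ of norm at most $C\|\xi\|_\rho$ insensitizes $\Phi^\beta$, the other three controls being zero.

Our first result answers the question negatively.

**Theorem 1.1 (Failure for every $\beta\in(0,1)$).** *Let $N\ge10$. There exist a rotational operator $\Lambda_1$, a number $\varepsilon_0>0$ and a real function $g\in C^\infty(\overline G)$ such that the following holds for $L=\varepsilon\Lambda_1$, $0<\varepsilon\le\varepsilon_0$, and for all $T$, $G_0$ and $\delta$.*

1. *If $\beta\in\{0,1\}$, then $u_1$ suffices with weight $e^{M/t}$ for some $M>0$.*
2. *Let $\xi_1=0$ and $\xi_2=\varphi(t)g(x)$, where $\varphi\in L^2(0,T)$ is nonnegative and nonzero. Then for no $\beta\in(0,1)$ are there controls $(u_1,0,u_3,u_4)$ that insensitize $\Phi^\beta$.*

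One may take $G_0=G$ and $\varphi\in C_c^\infty(0,T)$. Hence no decay assumption on the sources at $t=0$ can repair the failure. In our second example a stronger decay assumption does repair it, and we find the exact threshold.

**Theorem 1.2 (A sharp source weight).** *Let $N\ge4$. There exist a rotational operator $\Lambda_2$, a number $\varepsilon_0>0$ and a real function $g\in C^\infty(\overline G)$ such that the following holds for $L=\varepsilon\Lambda_2$, $0<\varepsilon\le\varepsilon_0$, for every $\beta\in(0,1)$, and for all $T$, $G_0$ and $\delta$.*

1. *If $M>1/2$, then $u_1$ suffices with weight $\rho_M(t)=\exp\big(M(\log t)^2/t\big)$.*
2. *For $\xi_1=0$ and $\xi_2=\exp\big(-(\log t)^2/(4t)\big)\,g(x)$, no controls $(u_1,0,u_3,u_4)$ insensitize $\Phi^\beta$. This source has finite norm for the weight $\rho_{1/2}$ and for every weight $e^{M/t}$.*

The next statement shows that the obstruction disappears when $u_2$ is restored or when $\varepsilon=0$. It also shows that the obstruction is not a failure of unique continuation.

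**Proposition 1.1.** *Let $N\ge1$ and let $L$ be admissible.*

1. *If $\beta\in\{0,1\}$, then $u_1$ suffices with some weight $e^{M/t}$.*
2. *If $\beta\in[0,1)$, then $u_2$ suffices with some weight $e^{M/t}$.*
3. *If $L=0$ and $\beta\in(0,1)$, then $u_1$ suffices with some weight $e^{M/t}$.*
4. *If $\beta\in(0,1)$, then for arbitrary sources $u_1$ alone can make the derivatives in (1.3) arbitrarily small, uniformly in $(\widehat y_0,\widehat z_0)$.*

Insensitizing controls go back to Lions [17]. For heat equations they were constructed in [6, 10], for gradient sentinels in [15], and for a forward stochastic heat equation in [20]. Apart from [8], the closest work is that of Bhandari and Hernández-Santamaría [5]. They treat a sentinel with the same two weights for the stabilized Kuramoto–Sivashinsky system, use one control in each equation, and ask whether fewer controls are possible; see also [4].

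The negative results known to us have other causes. De Teresa and Zuazua [11] exhibit nonzero initial states that cannot be insensitized. Duprez and Lissy [12] destroy unique continuation with a first-order coupling. Huang and Liu [16] show that null controllability can fail without a control in the noise. In [2, 3], parabolic systems are approximately but not null controllable, because suitably chosen coefficients make spectral gaps or coupling moments exponentially small. Theorem 1.1 also involves exponentially small quantities, but here they are small for all $\beta\in(0,1)$ at once. As for weights, the constant in the usual weight $e^{M/t}$ for the heat equation obeys lower bounds that depend on the geometry of the control region [7]. The threshold in Theorem 1.2 is independent of $G_0$.

We briefly describe the mechanism. On the eigenspace of $A$ with eigenvalue $\lambda$, the cost of insensitizing by $u_1$ is governed by the resolvent of $L$ at a small number $\eta>0$ that depends on $\beta$. This number is an eigenvalue for only countably many $\beta$. However, a long Jordan chain makes the resolvent large on a whole disc, a basic fact about pseudospectra [18]. A raising operator for the rotation group gives a chain of about $\sqrt\lambda$ steps, and this leads to Theorem 1.2.

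To overcome the dissipation $e^{-\lambda t}$ at a fixed time, we use a path of about $\lambda$ steps. One index runs up and down its entire range each time a second index advances by one. This nested loop is borrowed from vector addition systems with states, where it produces quadratic running times; see [9]. Section 4.2 realizes it with a real differential operator of order two.

**Remark 1.1.** For one prescribed $\beta\in(0,1)$, an elementary resonance gives a counterexample in any dimension. Let $\kappa=(1-\beta)/\beta$, let $\lambda_*$ be the first eigenvalue of $A$, and let $c=1+\delta\lambda_*$. Take $L=0$, and add $\lambda_*y+\kappa z$ and $\lambda_*z$ to the two drifts. Along the first eigenfunction, the adjoint system of Section 2 becomes
$$q'=\kappa v,\qquad v'=q,\qquad -h'=k+\beta cq,\qquad -k'=\kappa h+(1-\beta)cv.$$
If $q(T)=0$, then $(h,k)=(0,-\beta cq)$. If $v(T)=0$, then $(h,k)=(-\beta cv,0)$. By the duality identity (2.5), neither drift control can be dropped. These coefficients depend on $\beta$, so this example says nothing about small or generic $\beta$ for a fixed system.

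**Remark 1.2.** For $\delta=1$, conditions (A1) and (A2) hold as written if $\mathcal O_2=\mathcal O_4$ is $G$ minus one point of $G_0\cap G_1$. The proofs in [8], however, use an open set disjoint from the gradient regions. We prove our positive statements directly for both values of $\delta$, and no proof below relies on [8].

**Remark 1.3.** Theorems 1.1 and 1.2 concern the removal of $u_2$, as in [8, Theorem 1.1]. In both examples $u_2$ alone suffices for $\beta<1$, by Proposition 1.1. We do not know whether a fixed system satisfying (A1)–(A5) can fail for every $\beta\in(0,1)$, while succeeding at $\beta=0$, when $N\le3$ or when the gradient regions are small and nonempty.

Section 2 derives a necessary condition in terms of the resolvent of $L$. Section 3 proves the observability inequalities. Section 4 constructs $\Lambda_1$ and $\Lambda_2$, and Section 5 completes the proofs.

## 2. From Insensitizing Control to a Resolvent Condition

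Let $\mathcal E_\lambda$ be the complex eigenspace of $A$ with eigenvalue $\lambda$, and let $\mathcal E$ be the space of finite sums of eigenfunctions. All eigenvalues exceed $1$.

A rotation field $X$ commutes with $\Delta$ and is tangent to $\partial G$. It therefore preserves each $\mathcal E_\lambda$, and $X^*=-\overline X$. Consequently $L$ and $L^*$ preserve $\mathcal E_\lambda$. For admissible $L$, (1.1) gives
$$\operatorname{Re}\langle(\lambda+L)f,f\rangle\ge\tfrac\lambda2\|f\|^2,\qquad \|e^{-t(\lambda+L)}f\|\le e^{-\lambda t/2}\|f\|\qquad(f\in\mathcal E_\lambda),\tag{2.1}$$
and the same holds for $L^*$.

Put $\Pi=I+\delta A$. For $(q_0,v_0)\in\mathcal E^2$, consider the adjoint system
$$q_t+(A+L)q=0,\qquad v_t+Av=q,\qquad (q,v)(0)=(q_0,v_0),\tag{2.2}$$
$$-h_t+(A+L^*)h=k+\beta\Pi q,\qquad -k_t+Ak=(1-\beta)\Pi v,\qquad (h,k)(T)=0.\tag{2.3}$$
These are ordinary differential equations on finitely many eigenspaces. Their solutions are smooth on $\overline Q$ and vanish on $\Sigma$.

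Let $Y=\mathbb Ey$ and $Z=\mathbb Ez$, where $(y,z)$ solves (1.2) with $\tau_1=\tau_2=0$. Then $Y(0)=Z(0)=0$ and
$$Y_t+(A+L)Y=\mathbb E(\xi_1+u_1\chi_{G_0}),\qquad Z_t+AZ=Y+\mathbb E(\xi_2+u_2\chi_{G_1}).\tag{2.4}$$
Define
$$\mathcal D(q_0,v_0)=\int_0^T\big[\beta\langle\Pi q,Y\rangle+(1-\beta)\langle\Pi v,Z\rangle\big]\,dt .$$

**Proposition 2.1.** *The controls insensitize $\Phi^\beta$ if and only if $\mathcal D=0$ on $\mathcal E^2$. Moreover,*
$$\mathcal D(q_0,v_0)=\int_0^T\big[\langle h,\mathbb E(\xi_1+u_1\chi_{G_0})\rangle+\langle k,\mathbb E(\xi_2+u_2\chi_{G_1})\rangle\big]\,dt.\tag{2.5}$$
*The control $u_1$ suffices with weight $\rho$ if, for all real data in $\mathcal E^2$,*
$$\int_0^T\rho^{-1}\|(h,k)\|^2\,dt\le C\int_0^T\!\!\int_{G_0}h^2\,dx\,dt.\tag{2.6}$$
*The same holds for $u_2$, with $k$ and $G_1$ on the right-hand side.*

*Proof.* Since $\mathcal F_0$ is trivial, the perturbations are deterministic. The derivatives of $(y,z)$ with respect to $\tau_1$ and $\tau_2$ solve (2.2) with data $(\widehat y_0,0)$ and $(0,\widehat z_0)$. Because $Y,Z\in L^2(0,T;H^1_0(G))$, the functional $\mathcal D$ extends continuously to $L^2(G)^2$. The derivatives in (1.3) are $\mathcal D(\widehat y_0,0)$ and $\mathcal D(0,\widehat z_0)$. Linearity and density give the first assertion.

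Integrating the time derivative of $\langle h,Y\rangle+\langle k,Z\rangle$ gives (2.5).

Under (2.6), the map
$$h|_{(0,T)\times G_0}\longmapsto-\int_0^T\big[\langle h,\mathbb E\xi_1\rangle+\langle k,\mathbb E\xi_2\rangle\big]\,dt$$
is a well-defined linear functional of norm at most $C\|\xi\|_\rho$. It is represented by a deterministic $u_1\in L^2((0,T)\times G_0)$ with the same bound, and (2.5) gives $\mathcal D=0$. The argument for $u_2$ is identical. ∎

For $\beta\in(0,1)$ and an eigenvalue $\lambda$ of $A$, we use the notation
$$\kappa=\frac{1-\beta}\beta,\qquad \mu=\sqrt{\lambda^2+\kappa},\qquad \eta=\mu-\lambda=\frac\kappa{\mu+\lambda}.\tag{2.7}$$

**Proposition 2.2.** *Let $\beta\in(0,1)$, and suppose that controls $(u_1,0,u_3,u_4)$ insensitize $\Phi^\beta$. Then there is a constant $C$ such that, for all $\lambda$ and all $f\in\mathcal E_\lambda$,*
$$\Big|\int_0^Te^{-\mu t}\langle f,\mathbb E\xi_2(t)\rangle\,dt\Big|\le C\Big(e^{-\mu T}\|f\|+\|(\eta-L)f\|\Big).\tag{2.8}$$

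*Proof.* Write the solution of (2.2) with data $(-\eta f,f)$ as
$$q=-\eta e^{-\mu t}f+\eta q_1,\qquad v=e^{-\mu t}f+\eta v_1.$$
Then $q_1(0)=v_1(0)=0$ and
$$q_1'+(\lambda+L)q_1=-e^{-\mu t}(\eta-L)f,\qquad v_1'+\lambda v_1=q_1.$$
By (2.1), $\|q_1(t)\|+\|v_1(t)\|\le(T+T^2)\|(\eta-L)f\|$.

Divide the identity $\mathcal D(-\eta f,f)=0$ by $\beta\eta(1+\delta\lambda)$. Since $\kappa/\eta=\mu+\lambda$, this yields
$$\int_0^Te^{-\mu t}\langle f,(\mu+\lambda)Z-Y\rangle\,dt=-\int_0^T\big[\langle q_1,Y\rangle+\kappa\langle v_1,Z\rangle\big]\,dt.$$
By the second equation of (2.4) with $u_2=0$, the left-hand side equals
$$\int_0^Te^{-\mu t}\langle f,\mathbb E\xi_2\rangle\,dt-e^{-\mu T}\langle f,Z(T)\rangle.$$
Hence (2.8) holds, with $C$ depending only on $T$, $\kappa$, $\|Z(T)\|$ and the $L^2(Q)$ norms of $Y$ and $Z$. ∎

## 3. Carleman Estimate and Observability Inequalities

### 3.1. A Preliminary Estimate for Cascades

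In this subsection, a *parabolic operator* is an operator $P=\pm\partial_t-\nabla\cdot(\sigma\nabla)-B\cdot\nabla$, where $\sigma$ and $B$ are real and smooth on $\overline G$, and $\sigma$ is symmetric and positive definite there.

Let $\omega_1\Subset G$ be open and nonempty. Choose $\psi\in C^4(\overline G)$ positive in $G$, zero on $\partial G$, and without critical points in $\overline G\setminus\omega_1$. Put
$$s=\frac{s_0}{t(T-t)},\qquad\theta=\exp\Big(s\big(e^{\nu\psi}-e^{2\nu\|\psi\|_\infty}\big)\Big),$$
$$\mathcal I(w)=\iint_Q\theta^2s^{-1}\big(|w_t|+|\nabla^2w|+s|\nabla w|+s^2|w|\big)^2\,dx\,dt.$$

**Lemma 3.1 (Fursikov–Imanuvilov [13, Chapter I]).** *Let $P$ be a parabolic operator. For each sufficiently large $\nu$ there is a constant $C$ such that, for all sufficiently large $s_0$ and all real $w\in C^\infty(\overline Q)$ vanishing on $\Sigma$,*
$$\mathcal I(w)\le C\iint_Q\theta^2|Pw|^2\,dx\,dt+C\int_0^T\!\!\int_{\omega_1}\theta^2s^3w^2\,dx\,dt.$$

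The terms in $w_t$ and $\nabla^2w$ can also be recovered from the others, by applying maximal regularity to $\theta s^{-1/2}w$. The following consequence is the usual cascade argument of [10, 14].

**Lemma 3.2.** *Let $P_1,\dots,P_n$ be parabolic operators, and let $\omega\subset G$ be open and nonempty. There is a constant $C$ such that, whenever real functions $w_1,\dots,w_n\in C^\infty(\overline Q)$ vanish on $\Sigma$ and satisfy $P_1w_1=0$ and $P_{j+1}w_{j+1}=w_j$ for $j<n$,*
$$\sum_{j=1}^n\int_0^Te^{-C/(t(T-t))}\|w_j\|^2\,dt\le C\int_0^T\!\!\int_\omega w_n^2\,dx\,dt.$$

*Proof.* Choose nonempty open sets $\omega_1\Subset\dots\Subset\omega_n\Subset\omega$. Set $m_1=3$, $m_{j+1}=2m_j+1$, and
$$\mathcal I=\sum_j\mathcal I(w_j),\qquad I_j=\int_0^T\!\!\int_{\omega_j}\theta^2s^{m_j}w_j^2\,dx\,dt.$$
Add the $n$ Carleman estimates, and fix $s_0$ so large that $s\ge1$ and the source terms are absorbed. This gives $\mathcal I\le C\sum_jI_j$.

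For $j<n$, take $0\le\phi\in C_c^\infty(\omega_{j+1})$ equal to $1$ on $\omega_j$. Integration by parts and the Cauchy–Schwarz inequality give
$$I_j\le\iint_Q w_{j+1}\,P_{j+1}^*\big(\phi\theta^2s^{m_j}w_j\big)\,dx\,dt\le C\,\mathcal I^{1/2}I_{j+1}^{1/2}.$$
Here a space derivative of the weight costs a factor $Cs$, and a time derivative costs $Cs^2$. Iterating and using Young's inequality, we obtain $\mathcal I\le CI_n$. Finally, $\theta^2s^{m_n}$ is bounded and $\theta^2s^3\ge e^{-C/(t(T-t))}$. ∎

### 3.2. Observability with Different Values of $\beta$

We first observe a differential expression in $(q,v)$, and then invert that expression on each eigenspace. This is how the Kalman operator is used in [1]. Put
$$\mathcal N_0=\|h\|_{L^2((0,T)\times G_0)},\qquad\mathcal N_1=\|k\|_{L^2((0,T)\times G_1)}.$$
If $\beta\in(0,1)$ and $\eta-L$ is invertible on every $\mathcal E_\lambda$, put also
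$$\mathcal K(t)=\sup_\lambda\big\|(\eta-L)^{-1}e^{-t(\lambda+L)}\big\|_{\mathcal E_\lambda\to\mathcal E_\lambda}.$$

**Proposition 3.1.** *Let $L$ be admissible. The following estimates hold for all real data in $\mathcal E^2$ and all $t\in(0,T]$, with $C$ independent of the data and of $t$.*

1. *If $\beta\in\{0,1\}$, then $\|(h,k)(t)\|\le Ce^{C/t}\mathcal N_0$.*
2. *If $\beta\in[0,1)$, then $\|(h,k)(t)\|\le Ce^{C/t}\mathcal N_1$.*
3. *If $\beta\in(0,1)$, $\mathcal K$ is defined and $\vartheta\in(0,1)$ is fixed, then $\|(h,k)(t)\|\le Ce^{C/t}\big(1+\mathcal K(\vartheta t)\big)\mathcal N_0$.*

*Proof.* **Step 1. Energy estimates.** By (2.1), every solution of (2.2) satisfies
$$\|q(t)\|\le\|q(t')\|,\qquad\|(q,v)(t)\|\le C\|(q,v)(t')\|\qquad(t'\le t).\tag{3.1}$$
The pair $(\Pi q,\Pi v)$ solves the same equations. Duhamel's formula for (2.3) therefore gives
$$\|(h,k)(t)\|\le C\|(\Pi q,\Pi v)(t)\|.\tag{3.2}$$
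Averaging (3.1) over $t'\in(t/4,t/2)$ turns the conclusion of Lemma 3.2, for solutions of the forward equations, into a pointwise bound with constant $Ce^{C/t}$. We use this in each of the remaining steps.

**Step 2. The first two assertions.** For $\beta=0$, apply Lemma 3.2 to $(\Pi q,\Pi v,k,h)$ and use (3.2). For $\beta=1$, we have $k=0$ and $\|h(t)\|\le T\|\Pi q(t)\|$, and we apply the lemma to $(\Pi q,h)$. For assertion 2, apply it to $((1-\beta)\Pi q,(1-\beta)\Pi v,k)$ and use (3.2).

**Step 3. A cascade for $\beta\in(0,1)$.** Define
$$\widetilde k=k+\beta\Pi q,\qquad\widetilde v=\beta\Pi\big(\kappa v+(2A+L)q\big),\qquad\widetilde q=\beta\Pi\big(\kappa-2AL-L^2\big)q.$$
Since $A$ and $L$ commute, (2.2) and (2.3) give
$$(\partial_t+A+L)\widetilde q=0,\quad(\partial_t+A)\widetilde v=\widetilde q,\quad(-\partial_t+A)\widetilde k=\widetilde v,\quad(-\partial_t+A+L^*)h=\widetilde k.\tag{3.3}$$
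Lemma 3.2 and Step 1 imply
$$\|(\widetilde q,\widetilde v)(t)\|\le Ce^{C/t}\mathcal N_0.\tag{3.4}$$

**Step 4. Recovering $(q,v)$.** On $\mathcal E_\lambda$ we have the factorization
$$\kappa-2\lambda L-L^2=(\eta-L)(\mu+\lambda+L).$$
Define $\widehat q=(\eta-L)^{-1}\widetilde q$ on each eigenspace. Then
$$\beta\Pi q=(\mu+\lambda+L)^{-1}\widehat q,\qquad(1-\beta)\Pi v=\widetilde v-\widehat q+\eta\beta\Pi q.$$
By (2.1), $\|(\mu+\lambda+L)^{-1}\|\le1/\mu$, and $\mu\ge\max(1,\eta)$. Summing over the orthogonal eigenspaces gives
$$\|(\Pi q,\Pi v)(t)\|\le C\big(\|\widetilde v(t)\|+\|\widehat q(t)\|\big),\qquad\|\widehat q(t)\|\le\mathcal K(\vartheta t)\,\|\widetilde q((1-\vartheta)t)\|.$$
Together with (3.2) and (3.4), this proves assertion 3. ∎

## 4. Resolvent Estimates for Two Rotational Operators

### 4.1. Rotation Fields and Eigenfunctions

Let $N\ge4$, and regard the first four coordinates as $(\zeta_1,\zeta_2)\in\mathbb C^2$. The linear vector fields
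$$J_+=\zeta_1\partial_{\zeta_2}-\bar\zeta_2\partial_{\bar\zeta_1},\qquad K_+=\zeta_1\partial_{\bar\zeta_2}-\zeta_2\partial_{\bar\zeta_1}$$
annihilate $|x|^2$, so they are rotation fields. Put $J_-=J_+^*=-\overline{J_+}$ and $J_0=[J_+,J_-]$, and define $K_-$ and $K_0$ in the same way. Evaluation on the coordinate functions shows that:

- $J_0$ multiplies $\zeta_1,\zeta_2,\bar\zeta_1,\bar\zeta_2$ by $1,-1,-1,1$, and $K_0$ multiplies them by $1,1,-1,-1$;
- $[J_0,J_\pm]=\pm2J_\pm$ and $[K_0,K_\pm]=\pm2K_\pm$;
- every $J$ commutes with every $K$.

We recall the standard description of the finite-dimensional unitary representations of $\mathfrak{su}(2)$. Suppose that a unit vector $e_0\in\mathcal E_\lambda$ satisfies $J_-e_0=0$ and $J_0e_0=-\ell e_0$. Then it generates an orthonormal *string* $e_0,\dots,e_\ell$ with $J_+e_\ell=0$, $J_0e_n=(2n-\ell)e_n$, and
$$J_+e_n=\gamma_ne_{n+1},\qquad J_-e_{n+1}=\gamma_ne_n,\qquad\gamma_n=\sqrt{(n+1)(\ell-n)}\qquad(0\le n<\ell).\tag{4.1}$$
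In particular,
$$1\le\gamma_n\le\ell,\qquad\gamma_0\gamma_1\cdots\gamma_{\ell-1}=\ell!.\tag{4.2}$$
Every subspace of $\mathcal E_\lambda$ invariant under $J_\pm$ is an orthogonal sum of spans of strings. The same facts hold for the fields $K$.

Let $P$ be a homogeneous harmonic polynomial of degree $d$. Let $\nu=d+N/2-1$, and let $j_\nu$ be the first positive zero of the Bessel function $\mathsf J_\nu$. With $\phi_d(x)=|x|^{-\nu}\mathsf J_\nu(j_\nu|x|)$, the product $P\phi_d$ is a Dirichlet eigenfunction. Its eigenvalue is
$$\lambda_d=j_\nu^2=d^2+O(d^{4/3})\qquad(d\to\infty),\tag{4.3}$$
because $j_\nu=\nu+O(\nu^{1/3})$; see [19, Chapter XV]. Rotation fields commute with multiplication by $\phi_d$.

### 4.2. The Case $N\ge10$

Regard six further coordinates as $(p_0,p_1,p_2)\in\mathbb C^3$, and introduce the rotation fields
$$S_{jk}=p_j\partial_{p_k}-\bar p_k\partial_{\bar p_j},\qquad S=S_{00}+S_{11}+S_{22},\qquad R=S_{10}+S_{02}.$$
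They satisfy $S_{jk}^*=S_{kj}=-\overline{S_{jk}}$. Define
$$\begin{aligned}\Lambda_1={}&\tfrac12(J_+-J_-)+\tfrac12(S_{00}-S_{11}-S_{22})(J_++J_-)\\&-(S_{21}K_++S_{12}K_-)+\tfrac12(R-R^*)+\tfrac12S(R+R^*).\end{aligned}\tag{4.4}$$
Each of the five terms equals its complex conjugate, so $\Lambda_1$ is rotational.

Fix an even integer $\ell\ge2$. The eigenfunctions $p_j\bar\zeta_1^{\,\ell}\phi_{\ell+1}$, $j=0,1,2$, are annihilated by $J_-$ and $K_-$, and both $J_0$ and $K_0$ act on them as $-\ell$. For $0\le n,m\le\ell$, let $e^j_{n,m}$ be $J_+^nK_+^m(p_j\bar\zeta_1^{\,\ell}\phi_{\ell+1})$ divided by its norm.

These vectors form an orthonormal basis of a subspace $V_\ell\subset\mathcal E_{\lambda_{\ell+1}}$. The fields $J_\pm$ act on the index $n$, and $K_\pm$ on the index $m$, as in (4.1). The field $S_{jk}$ maps $e^k_{n,m}$ to $e^j_{n,m}$ and annihilates the vectors with any other upper index. In particular, $S=I$ on $V_\ell$. Decomposing $V_\ell$ according to the upper index, we find
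$$\Lambda_1|_{V_\ell}=\begin{pmatrix}J_+&0&I\\ I&-J_-&-K_-\\ 0&-K_+&-J_-\end{pmatrix}.\tag{4.5}$$
Thus $n$ rises in component $0$ and falls in components $1$ and $2$, while each circuit $0\to1\to2\to0$ increases $m$ by one. Put
$$g_\ell=\sum_{n,m=0}^\ell e^0_{n,m}.$$

**Lemma 4.1.** *For every even $\ell\ge2$ and every $\alpha\in(0,1)$, there is $f\in V_\ell$ such that $(\alpha-\Lambda_1)f=e^0_{0,0}$ and*
$$\langle f,g_\ell\rangle\ge\exp\big(\ell^2\log\ell-3\ell^2\big),\qquad\|f\|\le3(\ell+1)^{\ell+2}\alpha^{-\ell-1}\langle f,g_\ell\rangle.\tag{4.6}$$

*Proof.* **Step 1. Solving the equation.** We look for
$$f=\sum_{n,m}\big(a_m(n)\,e^0_{n,m}-b_m(n)\,e^1_{n,m}+c_m(n)\,e^2_{n,m}\big),$$
with $a_m,b_m,c_m\in\mathbb R^{\ell+1}$. Regard $J_\pm$ as the matrices on $\mathbb R^{\ell+1}$ given by (4.1). Put $D=\alpha+J_-$ and $\mathbf e=(1,0,\dots,0)$. By (4.5), the equation consists of
$$(\alpha-J_+)a_0-c_0=\mathbf e,\qquad Dc_0=0,\qquad -Db_\ell=a_\ell,$$
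together with, for $0\le m<\ell$,
$$\gamma_mc_{m+1}-Db_m=a_m,\qquad Dc_{m+1}=\gamma_mb_m,\qquad(\alpha-J_+)a_{m+1}=c_{m+1}.$$
It is solved by $c_0=0$, $a_0=(\alpha-J_+)^{-1}\mathbf e$, the recursion
$$c_{m+1}=\gamma_m(\gamma_m^2-D^2)^{-1}a_m,\qquad b_m=\gamma_m^{-1}Dc_{m+1},\qquad a_{m+1}=(\alpha-J_+)^{-1}c_{m+1},$$
and $b_\ell=-D^{-1}a_\ell$. The inverses exist because $J_\pm$ are nilpotent and $0<\alpha<1\le\gamma_m$.

**Step 2. The gain in one circuit.** The spectral radius of $D$ is $\alpha$, so
$$(\alpha-J_+)^{-1}=\sum_{j=0}^\ell\alpha^{-j-1}J_+^j,\qquad\gamma_m(\gamma_m^2-D^2)^{-1}=\sum_{j\ge0}\gamma_m^{-2j-1}D^{2j}.$$
Every matrix in these sums has nonnegative entries. Hence all $a_m$ and $c_m$ have nonnegative entries.

Keep only the term $j=\ell$ in the first sum and the term $2j=\ell$ in the second. Since $D^\ell\ge J_-^\ell$ entrywise, (4.2) gives
$$a_0(\ell)\ge1,\qquad c_{m+1}(0)\ge\frac{\ell!}{\ell^{\ell+1}}\,a_m(\ell),\qquad a_{m+1}(\ell)\ge\ell!\,c_{m+1}(0).$$
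Using $\ell!\ge(\ell/e)^\ell$, we obtain
$$F:=\langle f,g_\ell\rangle=\sum_{n,m}a_m(n)\ge a_\ell(\ell)\ge\Big(\frac{(\ell!)^2}{\ell^{\ell+1}}\Big)^{\ell}\ge\exp\big(\ell^2\log\ell-3\ell^2\big).$$

**Step 3. The norm of $f$.** By nonnegativity, $|a_m|\le F$. Since $\|J_\pm\|\le\ell$, the equations give $|c_m|\le(\ell+1)F$ for all $m$, and $|b_m|\le(\ell+1)^2F$ for $m<\ell$. Finally,
$$|b_\ell|\le\sum_{j=0}^\ell\ell^j\alpha^{-j-1}F\le(\ell+1)^{\ell+1}\alpha^{-\ell-1}F.$$
Adding these $3(\ell+1)$ bounds proves the second inequality in (4.6). ∎

### 4.3. The Case $N\ge4$

Define
$$\Lambda_2=\tfrac12(J_+-J_-)+\tfrac12K_0(J_++J_-)+iK_0.$$
Since $\overline{K_0}=-K_0$, this operator is rotational.

The field $K_0$ is self-adjoint on $\mathcal E_\lambda$, has integer eigenvalues, and commutes with the fields $J$. Hence $\mathcal E_\lambda$ is an orthogonal sum of spans of strings $e_0,\dots,e_\ell$, on each of which $K_0$ is an integer $r$. On such a string,
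$$\Lambda_2=ir+\frac{r+1}2J_++\frac{r-1}2J_-.\tag{4.7}$$
Moreover, $iJ_0$ is a real vector field of length at most $1$ in $G$. Therefore
$$\ell=\|J_0e_\ell\|\le\|\nabla e_\ell\|=\sqrt\lambda.\tag{4.8}$$

**Lemma 4.2.** *Let $L=\varepsilon\Lambda_2$ be admissible, with $\varepsilon>0$, and let $\beta\in(0,1)$. Then $\eta-L$ is invertible on every $\mathcal E_\lambda$. For each $M'>1/4$ there is a constant $C$ such that*
$$\mathcal K(t)\le C\exp\big(M'(\log t)^2/t\big)\qquad(0<t\le T).$$

*Proof.* It is enough to prove a uniform bound on each string. Put $a=\sqrt\lambda\ge1$.

**Step 1. Strings with $r\ne\pm1$.** If $r=0$, then $L$ is skew-adjoint on the string, so $\|(\eta-L)^{-1}\|\le1/\eta\le C\lambda$.

If $|r|\ge2$, let $c=\sqrt{(r+1)/(r-1)}\in[3^{-1/2},3^{1/2}]$, and define $Ue_n=c^ne_n$. Then
$$U^{-1}\Lambda_2U=ir+\frac{(r-1)c}2(J_++J_-).$$
This is $ir$ plus a self-adjoint operator. Since $\eta$ is real, $\|(\eta-L)^{-1}\|\le3^{\ell/2}/(\varepsilon|r|)$.

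In both cases, (2.1) and (4.8) give
$$\|(\eta-L)^{-1}e^{-t(\lambda+L)}\|\le Ce^{a-ta^2/2}\le Ce^{1/(2t)}.$$

**Step 2. Strings with $r=\pm1$.** Here $\Lambda_2=\pm(i+J_\pm)$. Since $|\eta/\varepsilon\mp i|\ge1$ and $\|J_\pm\|\le\ell\le a$, the finite Neumann series gives
$$\|(\eta-L)^{-1}\|\le\varepsilon^{-1}(\ell+1)a^\ell\le\varepsilon^{-1}e^{a+a\log a}.$$
Also $\|L\|\le2\varepsilon a$ on the string. Hence, with $C_1=1+2\varepsilon T$,
$$\|(\eta-L)^{-1}e^{-t(\lambda+L)}\|\le\varepsilon^{-1}\exp\big(a\log a+C_1a-ta^2\big).\tag{4.9}$$

Fix $b>0$ with $(1+b)^2<4M'$. If $a\le t^{-1-b}$, the exponent in (4.9) is at most
$$\frac{\big((1+b)|\log t|+C_1\big)^2}{4t}.$$
If $a>t^{-1-b}$, then $ta\ge a^{b/(1+b)}$, so the exponent is negative once $t$ is small enough. This proves the required bound for small $t$. For $t$ bounded away from zero, the right-hand side of (4.9) is bounded uniformly in $a$. ∎

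## 5. Proof of the Main Results

*Proof of Proposition 1.1.* Assertions 1 and 2 follow from Propositions 2.1 and 3.1. If $L=0$, then $\mathcal K(t)=\sup_\lambda\eta^{-1}e^{-\lambda t}\le C/t$, and assertion 3 follows in the same way.

For assertion 4, consider the continuous affine map $u_1\mapsto\mathcal D$ from $L^2((0,T)\times G_0)$ to the dual of $L^2(G)^2$. It suffices to show that its range is dense. By (2.5), this amounts to showing that $h=0$ on $(0,T)\times G_0$ implies $q_0=v_0=0$, for real data in $L^2(G)^2$.

By (2.1), the expansions of $q,v,h,k$ over the eigenspaces converge in $C^\infty([t_0,T]\times\overline G)$ for every $t_0>0$. Lemma 3.2, applied to (3.3) on $(t_0,T)$, gives $\widetilde k=\widetilde v=0$. In particular, $\beta\Pi q(T)=\widetilde k(T)=0$. Each spectral component of $q$ solves a linear ordinary differential equation, so $q=0$. Then $\widetilde v=0$ gives $v=0$. ∎

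*Proof of Theorem 1.1.* Choose $\varepsilon_0$ so that $\varepsilon\Lambda_1$ is admissible for $0<\varepsilon\le\varepsilon_0$. Assertion 1 is contained in Proposition 1.1.

**Step 1. The source.** With $g_\ell$ as in Section 4.2, put
$$g=\sum_{\ell\ge2,\ \ell\text{ even}}e^{-\ell}\,(g_\ell+\overline{g_\ell}).$$
Since $\|g_\ell\|=\ell+1$, (4.3) shows that $g$ lies in the domain of every power of $A$. Thus $g$ is real and smooth on $\overline G$.

Spherical harmonics of different degrees are orthogonal. Moreover, $\overline{g_\ell}\perp V_\ell$, because the self-adjoint field $S$ acts as $1$ on $V_\ell$ and as $-1$ on $\overline{g_\ell}$. Hence
$$\langle f,g\rangle=e^{-\ell}\langle f,g_\ell\rangle\qquad(f\in V_\ell).$$

**Step 2. The contradiction.** Suppose that controls $(u_1,0,u_3,u_4)$ insensitize $\Phi^\beta$ for some $\beta\in(0,1)$. Choose $t_1<T$ with $c:=\int_0^{t_1}\varphi\,dt>0$.

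Take $\lambda=\lambda_{\ell+1}$ with $\ell$ even and large. By (2.7) and (4.3),
$$\mu\sim\ell^2,\qquad\alpha:=\frac\eta\varepsilon\sim\frac\kappa{2\varepsilon\ell^2}.$$
In particular, $\alpha\in(0,1)$. Let $f$ be given by Lemma 4.1, and put $F=\langle f,g_\ell\rangle$. Then $\|(\eta-L)f\|=\varepsilon$ and $\|f\|\le e^{C\ell\log\ell}F$. Proposition 2.2 gives
$$c\,e^{-\ell-\mu t_1}F\le C\big(e^{-\mu T+C\ell\log\ell}F+\varepsilon\big).$$
Dividing by $e^{-\ell-\mu t_1}F$ and using (4.6), we obtain
$$c\le Ce^{\ell+C\ell\log\ell-\mu(T-t_1)}+C\varepsilon\,e^{\ell+\mu t_1+3\ell^2-\ell^2\log\ell}.$$
Both terms tend to zero as $\ell\to\infty$, which contradicts $c>0$. ∎

*Proof of Theorem 1.2.* Choose $\varepsilon_0$ so that $\varepsilon\Lambda_2$ is admissible for $0<\varepsilon\le\varepsilon_0$.

**Step 1. Sufficiency for $M>1/2$.** Choose $M'>1/4$ and $\vartheta\in(0,1)$ with $M'/\vartheta<M/2$. Proposition 3.1 and Lemma 4.2 give
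$$\|(h,k)(t)\|\le C\exp\Big(\frac Ct+\frac{M'(\log(\vartheta t))^2}{\vartheta t}\Big)\mathcal N_0\le C\rho_M(t)^{1/2}\mathcal N_0.$$
Thus (2.6) holds with $\rho=\rho_M$, and Proposition 2.1 proves assertion 1.

**Step 2. The source and the test functions.** For odd $\ell$, let $e_0$ be $K_+^{(\ell+1)/2}(\bar\zeta_1^{\,\ell}\phi_\ell)$ divided by its norm. It generates a string $e_0,\dots,e_\ell$ in $\mathcal E_{\lambda_\ell}$ on which $K_0=1$. By (4.7), $\Lambda_2=i+J_+$ on this string. In this proof $g_\ell$ denotes its last vector $e_\ell$, and
$$g=\sum_{\ell\text{ odd}}e^{-\ell}(g_\ell+\overline{g_\ell}).$$
As before, $g$ is real and smooth. The orthogonality argument above, with $K_0$ in place of $S$, gives $\langle f,g\rangle=e^{-\ell}\langle f,g_\ell\rangle$ for $f$ in the span of the string.

Take $\lambda=\lambda_\ell$, with $\ell$ so large that $\alpha=\eta/\varepsilon<1$, and put
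$$f=\sum_{n=0}^\ell(\alpha-i)^{-n-1}J_+^ne_0.$$
Then $(\eta-L)f=\varepsilon e_0$, and (4.2) gives
$$\|f\|\le(\ell+1)!,\qquad|\langle f,g_\ell\rangle|\ge2^{-\ell-1}\ell!.$$
Since $\mu\sim\ell^2$, the right-hand side of (2.8) is bounded as $\ell\to\infty$. If controls $(u_1,0,u_3,u_4)$ insensitized $\Phi^\beta$, we would therefore have
$$e^{-\ell}\,2^{-\ell-1}\,\ell!\int_0^T\exp\Big(-\mu t-\frac{(\log t)^2}{4t}\Big)dt\le C\tag{5.1}$$
for all large odd $\ell$.

**Step 3. The endpoint $M=1/2$.** Put $t_\ell=(\log\ell)/(2\ell)$, and let $t\in[t_\ell,t_\ell+\ell^{-2}]$. By (4.3),
$$\mu t\le\tfrac12\ell\log\ell+O(\ell).$$
Since $(\log t)^2/t$ decreases on $(0,1)$,
$$\frac{(\log t)^2}{4t}\le\frac\ell{2\log\ell}\big(\log\ell-\log\log\ell+\log2\big)^2=\tfrac12\ell\log\ell-\ell\log\log\ell+O(\ell).$$
Restrict the integral in (5.1) to this interval and use $\ell!\ge(\ell/e)^\ell$. The left-hand side of (5.1) is then at least $\exp(\ell\log\log\ell-C\ell)$, which is unbounded. This contradiction proves that no such controls exist.

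Finally, $\rho_{1/2}\,\xi_2^2=g^2$, and $e^{M/t}\le C_M\rho_{1/2}(t)$ on $(0,T)$ for every $M$. The source therefore has the stated integrability. ∎
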